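# Policy Testing without Resets in Large Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what it costs to test policies when the environment cannot be reset. A learner follows one trajectory in a discounted MDP with $n$ states and must certify, with error probability $\delta$, the signs of several policy values at the uniform initial distribution. The characteristic time $T^\star(p)$ does not see this cost: it can stay bounded while order $n/\log n$ transitions are needed. We determine the cost to first order. Over rapidly mixing kernels with hitting time at most $\Theta$ and relative margin at least $\Delta$, the minimax expected stopping time is

$$(1+o(1))\,\operatorname{arsinh}^2(\Delta^{-1/2})\,\frac{\Theta}{\log\big(n/\log(1/\delta)\big)},$$

provided $n\ll\Theta\le n^{1+o(1)}$ and $1\ll\log(1/\delta)\le n^{1-\Omega(1)}$. The matching strategy, PT-TRACE, knows neither $\Theta$ nor $\Delta$. It is correct on every ergodic testing kernel, however slowly it mixes. Its main ingredient is a certificate, valid for every finite Markov chain, that the states seen so far can serve as restart points. The certificate can succeed when only a vanishing fraction of the states has been visited.

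## 1 Introduction

A policy's value is an average over an initial distribution $\rho$, but a single trajectory draws from $\rho$ only once. In the joint policy testing problem of Wang and Ariu (2026), the learner must nevertheless determine the signs of $J$ such values from one trajectory. They show that, at a fixed kernel $p$ and as $\delta\to0$, the optimal expected number of transitions is asymptotic to $T^\star(p)\log(1/\delta)$.

We ask what the missing reset costs before that limit is reached. With resets, Monte Carlo tests one policy with a constant margin in $O(\log(1/\delta))$ transitions, whatever the number of states. Without them, the learner can draw a state from $\rho$ and wait for it, paying a hitting time for each draw. It can instead wait for the chain to mix, which is much faster. It then starts from an unknown distribution, and it does not know that the chain has mixed.

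**The lower bound.** Write $\ell=\log(1/\delta)$. Theorem 1 shows that waiting for prescribed states cannot be improved much: some instance with hitting time at most $\Theta$ requires order $\Theta/\log(n/\ell)$ transitions. The instances have bounded mixing time, and for $\Theta=O(n)$ they have bounded characteristic time. Hence $T^\star(p)\ell$ is not a uniformly valid estimate of the cost, even up to constants, when $\ell=o(n)$.

**Certified restarts.** To attain the bound, a test must draw conclusions about states it has never seen, and must do so without trusting the chain to mix. Theorem 3 makes this possible. Consider the graph of observed transitions. If the random walk on this graph mixes quickly, then the *true* chain, run for a short random time, has nearly the same law from nearly all vertices of the graph. This holds with high probability for every chain. We use it to turn the trajectory into nearly independent episodes, and we extrapolate from those episodes with a bias of known sign.

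**Guarantee and scope.** Theorem 2 shows that the resulting test matches the lower bound, including its constant. To first order, $n^{o(1)}$ policies cost no more than one. The result is minimax and asymptotic in $n$. Rapid mixing is needed for speed, but not for correctness.

### 1.1 Related work

**Policy testing and navigation.** Ariu et al. (2026) introduce policy testing under a generative model, where resets are available. Wang and Ariu (2026) treat one trajectory, building on Al Marjani et al. (2021). Their test first visits every state-action pair, and its stopping boundary is at least $n(n-1)|\mathcal A|$. Sethi et al. (2026) give asymptotically optimal tests for general hypotheses on Markov chains. These optimality results fix the kernel and let $\delta\to0$. Simchowitz et al. (2017) emphasized, for bandits, that this limit can hide the dominant cost.

**Learning the mixing time.** Hsu et al. (2019) and Wolfer and Kontorovich (2019) construct empirical confidence intervals for mixing times. These become informative only after every state has been visited, which is too late here. We certify a weaker, local property. Our proof combines a Poincaré inequality with uniform convexity, as in the nonlinear spectral calculus of Mendel and Naor (2014). Its energy estimate is a pathwise relative of the entropy method of Benjamini et al. (2015). We know of no earlier certificate of this kind.

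**Estimating the unseen.** The logarithmic saving originates in support-size estimation from independent samples (Valiant and Valiant, 2011). We borrow Chebyshev-type estimators and priors on alternation points from Wu and Yang (2019), and complex-analytic comparison of mixtures from Polyanskiy and Wu (2019). Ferreira Pinto and Harms (2025) and Wang (2026) treat support size without a minimum-mass promise. Eden et al. (2023) estimate sums under an imperfectly known sampling law. All of these assume independent observations. We prove the two scalar lemmas that we need.

## 2 Problem setup and lower bound

The MDP has $n$ states, a finite action set $\mathcal A$, discount $\gamma$, known reward $r$, and unknown kernel $p$. The initial law $\rho$ is uniform. The stationary target policies $\pi^{(1)},\dots,\pi^{(J)}$ have values $V_{p,j}:=V_p^{\pi^{(j)}}(\rho)$. A strategy chooses actions along one trajectory started from $\rho$, stops at a time $\tau$, and outputs $J$ signs.

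### 2.1 Correct testing and margins

We use the correctness requirement of Wang and Ariu (2026). The *anchor* policy chooses actions uniformly. A kernel is *admissible* if its anchor chain is irreducible and aperiodic and every $V_{p,j}$ is nonzero. A strategy is *$\delta$-PC* if, at every admissible kernel, it stops almost surely and all its signs are correct with probability at least $1-\delta$.

Let $r^{(j)}(s)=\sum_a\pi^{(j)}(a\mid s)r(s,a)$. The extreme possible values of policy $j$ are

$$L_j=r^{(j)}(\rho)+\tfrac{\gamma}{1-\gamma}\min_s r^{(j)}(s),\qquad U_j=r^{(j)}(\rho)+\tfrac{\gamma}{1-\gamma}\max_s r^{(j)}(s),$$

and we assume $L_j<0<U_j$. The *relative margin* is

$$\Delta(p):=\min_j\max\{V_{p,j}/|L_j|,\ -V_{p,j}/U_j\}.$$

A *rollout* of policy $j$ from $s$ follows $\pi^{(j)}$ for $H$ transitions, where $\mathbb P(H=i)=(1-\gamma)\gamma^{i-1}$ for $i\ge1$. It returns

$$Y^+=\frac{r^{(j)}(S_H)-\min r^{(j)}}{\max r^{(j)}-\min r^{(j)}},\qquad Y^-=1-Y^+.$$

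Let $g_j^\sigma(s)=\mathbb E Y^\sigma$ and $\bar g_j^\sigma=n^{-1}\sum_s g_j^\sigma(s)$. Put $h_j^+=|L_j|/(U_j-L_j)$ and $h_j^-=1-h_j^+$. Since $V_{p,j}=L_j+(U_j-L_j)\bar g_j^+$,

$$V_{p,j}\text{ has sign }\sigma\iff\bar g_j^\sigma>h_j^\sigma,\qquad\text{and in that case }\ \bar g_j^\sigma\ge(1+\Delta(p))h_j^\sigma. \tag{1}$$

### 2.2 The benchmark class

For the anchor chain on states, let $\alpha$ be the stationary law. Let $t_{\rm hit}$ be the largest expected time to reach one state from another, and let $t_{\rm mix}$ be the mixing time at total variation distance $1/4$. Define

$$\mathcal C(\Theta,m,\Delta):=\{p\text{ admissible}: t_{\rm hit}\le\Theta,\ t_{\rm mix}\le m,\ \Delta(p)\ge\Delta\}.$$

Kac's formula gives $\alpha_s\ge1/(\Theta+1)$ on this class, so $\Theta\ge n-1$ whenever the class is nonempty. Set

$$c_\Delta:=\operatorname{arsinh}(\Delta^{-1/2}),\qquad\text{so that}\qquad(1+\Delta)\tanh^2c_\Delta=1.$$

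All limits are taken as $n\to\infty$ with $\Delta$ fixed. The parameters $\delta$ and $\Theta$ may depend on $n$.

### 2.3 Minimax lower bound

**Theorem 1 (Lower bound without resets).** *Fix $\gamma,\Delta,\eta\in(0,1)$. Let the reward depend only on the state, with maximum $1$, minimum $-1$, and mean $0$. The actions and target policies are arbitrary. There is $C=C(\gamma,\Delta,\eta)$ such that, if $\Theta\ge Cn$, $\ell\to\infty$, and $\ell=o(n)$, then for large $n$ every $\delta$-PC strategy satisfies*

$$\sup_{p\in\mathcal C(\Theta,C,\Delta)}\mathbb E_p[\tau]\ge(1-\eta)\frac{c_\Delta^2\,\Theta}{\log(n/\ell)}.$$

*The supremum may be restricted to kernels that do not depend on the action.*

Recall that $1/T^\star(p)=\max_\omega\inf_q\sum_{s,a}\omega_{sa}\mathrm{KL}(p(\cdot\mid s,a)\|q(\cdot\mid s,a))$. Here $\omega$ ranges over stationary occupancies of $p$, and $q$ ranges over kernels that reverse some sign.

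**Proposition 1 (The characteristic time stays bounded).** *In the setting of Theorem 1 with $J=1$, every action-independent $p\in\mathcal C(\Theta,C,\Delta)$ satisfies*

$$T^\star(p)\le\frac{2(\Theta+1)}{n\Delta^2(1-\gamma)^2}.$$

Take $\Theta=Cn$. Whenever $1\ll\ell\ll n$, every $\delta$-PC strategy then has instances with bounded $T^\star(p)$ and bounded mixing time on which $\mathbb E_p[\tau]/(T^\star(p)\ell)\to\infty$.

## 3 PT-TRACE: calibrate, restart, and extrapolate

The strategy takes $\delta$ and an integer $B\ge\log n$. It uses the following parameters, whose exponents have not been optimized:

$$t_0=B^{12}\lfloor n/B^{14}\rfloor,\quad u=B^{26},\quad k=2B,\quad b=B^{55},\quad N_{\max}=\lfloor n/B^7\rfloor,\quad\Lambda=\log(n/\ell)-300\log B.$$

### 3.1 Calibrate: inspect the graph of observed transitions

Follow the anchor for $t_0$ transitions. The *trace* is the undirected multigraph with vertex set $\mathcal T=\{S_0,\dots,S_{t_0}\}$ and one edge $\{S_t,S_{t+1}\}$ for each $t<t_0$. Loops count twice in degrees. Let $W$ be its lazy simple random walk, which has stationary law $\hat\alpha(s)=\deg(s)/(2t_0)$. Call the trace *$u$-mixed* if

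$$W^u(s,y)\ge\hat\alpha(y)/2\qquad(s,y\in\mathcal T).$$

Calibration is accepted if the trace is $u$-mixed and $|\mathcal T|\ge2N_{\max}$. Each state in $\mathcal T$ then receives one *ticket*.

### 3.2 Restart: use each ticket at most once

An *episode* has three stages.

1. Follow the anchor until it reaches a state with a ticket, and remove that ticket.
2. Follow the anchor for a random delay. The delay is a sum of $k$ independent geometric variables on $\{0,1,\dots\}$ with success probability $1/(16Bu^2)$.
3. With probability $1-1/B$ make a *survey*, and otherwise make a *probe*.
   - A survey follows the anchor for $b-1$ transitions. It *captures* every distinct state of this stage, including the first.
   - A probe draws $i\in\{0,\dots,b-1\}$ and $j\in[J]$ uniformly and follows the anchor for $i$ transitions. If the current state has not appeared earlier in this stage, the probe captures that state alone and rolls out policy $j$ from it.

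Some states of the trace may be poor restart points. Tickets ensure that each of them is used at most once.

### 3.3 Extrapolate: make the bias one-sided

For $c>0$, define an entire function $R_c$ and coefficients $\beta_{c,i}$ by

$$R_c(\lambda):=\frac{\cos^2\sqrt{\Lambda\lambda-c^2}}{\cosh^2c}=e^{-\lambda}\sum_{i\ge0}\beta_{c,i}\frac{\lambda^i}{i!}.$$

This is the square of the limiting Chebyshev function of van der Maas (1954). It satisfies

$$R_c(0)=1,\qquad R_c\ge0\ \text{ on }[0,\infty),\qquad R_c\le\cosh^{-2}c\ \text{ on }[c^2/\Lambda,\infty). \tag{2}$$

Put $\vartheta=1/[J(b(B-1)+1)]$. For a pair $(j,\sigma)$, give a capture the *mark* $Y^\sigma/\vartheta$ if it comes from a probe of policy $j$, and the mark $0$ otherwise. Let $N_s$ count the captures of $s$, and let $\bar Y^\sigma_{j,s}$ be their average mark. The statistic is

$$\hat g_j^\sigma(c):=\frac1n\sum_{s:N_s\ge1}(1-\beta_{c,N_s})\,\bar Y^\sigma_{j,s}.$$

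**Algorithm 1: PT-TRACE**

1. Calibrate. If calibration is rejected, go to step 3.
2. For $K=1,\dots,n$:
   - Run an independent $\mathrm{Poi}(1)$ number of further episodes. If their total would exceed $N_{\max}$, go to step 3 instead.
   - If every $j$ has a sign $\sigma_j$ and some $c\in\{1/B,2/B,\dots,B\}$ with $\hat g_j^{\sigma_j}(c)>h_j^{\sigma_j}+B^{-2}$, return $(\sigma_j)_j$.
3. *Fallback.* In each round and for each $j$, draw a state from $\rho$, follow the anchor to it, and roll out policy $j$. Stop after round $i$ if, for every $j$, the mean of $Y^+$ differs from $h_j^+$ by more than $\sqrt{\log(8Ji^2/\delta)/(2i)}$. Return the signs of these differences.

### 3.4 Main guarantee

**Theorem 2 (Correctness and upper bound).** *Fix $\Delta>0$ and $\eta\in(0,1)$. Suppose $1\le\ell\le n^{1-\eta}$ and $\log n\le B\le n^{o(1)}$. Suppose also that $J$, $1/(1-\gamma)$, and every $1/h_j^\sigma$ are at most $B$. For large $n$, PT-TRACE is $\delta$-PC. Uniformly in $\Theta\le nB$,*

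$$\sup_{p\in\mathcal C(\Theta,B,\Delta)}\mathbb E_p[\tau]\le(1+o(1))\frac{c_\Delta^2\,\Theta}{\log(n/\ell)}.$$

Together, the two theorems identify the minimax cost.

**Corollary 1 (Exact first-order cost).** *Take $\gamma$, $\Delta$, and $r$ as in Theorem 1. Under the conditions of Theorem 2, if $\delta\to0$ and $n\ll\Theta\le nB$, then*

$$\inf_{\delta\text{-PC}}\ \sup_{p\in\mathcal C(\Theta,B,\Delta)}\mathbb E_p[\tau]\sim\operatorname{arsinh}^2(\Delta^{-1/2})\,\frac{\Theta}{\log(n/\log(1/\delta))}.$$

In particular, when $\Theta=o(n\log n)$, the test stops after seeing a vanishing expected fraction of the states. Its correctness rests on the following nonasymptotic statement, which assumes nothing about the chain.

**Theorem 3 (Certified restarts).** *Let $P$ be any stochastic matrix on $n\ge3$ states, and let $S_0,\dots,S_{t_0}$ be a trajectory with any initial law. Fix $B\ge\log n$, $v\ge1$, and integers $t_0,u\ge1$ and $k\ge\log_2(t_0+1)$. Put*

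$$\varepsilon=\frac1{16Bu^2},\qquad G=\varepsilon\sum_{i\ge0}(1-\varepsilon)^iP^i.$$

*With probability at least $1-nke^{-v}$, either the trace is not $u$-mixed, or some state $y$ satisfies*

$$\sum_{s\in\mathcal T}\mathrm{TV}\big(G^k(s,\cdot),G^k(y,\cdot)\big)^2\le4000B^2u^2v. \tag{3}$$

The right side of (3) does not grow with $|\mathcal T|$. The common law $G^k(y,\cdot)$ need not be close to stationary, because the chain may have regions that the trajectory has not found.

### 3.5 Proof sketch

1. **Independent episodes.** By (3) and Cauchy–Schwarz, all but $n^{o(1)}\sqrt{n\ell}$ episodes agree with an i.i.d. sequence. The effect of the exceptions is within a factor $n^{o(1)}$ of ordinary sampling noise. This is why certification leaves the leading constant unchanged.
2. **Correctness.** For i.i.d. episodes, the statistic has mean $n^{-1}\sum_sg_j^\sigma(s)(1-R_c(\lambda_s))$, where $\lambda_s=\mathbb EN_s$. Since $R_c\ge0$, this never exceeds $\bar g_j^\sigma$, whatever the common starting law.
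3. **Stopping.** On the benchmark class, $t$ transitions give $\lambda_s\ge(1-o(1))t/\Theta$. Once this exceeds $c^2/\Lambda$, the mean is at least $\bar g_j^\sigma\tanh^2c$. By (1), any $c>c_\Delta$ suffices.

## 4 Conclusion

Without resets, policy testing has a cost that the characteristic time omits. On rapidly mixing instances, this cost is the hitting time divided by $\log(n/\ell)$, times an explicit function of the margin. It can be attained while remaining correct on every admissible kernel.

The result is minimax over a class defined through the anchor policy. It does not describe what active navigation can save on particular instances. The polylogarithmic factors make PT-TRACE impractical as stated. We leave open the constant for polynomially large mixing times and for strongly nonuniform $\rho$.

## References

Al Marjani, A., Garivier, A., and Proutiere, A. (2021). Navigating to the best policy in Markov decision processes. *NeurIPS*.

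Ariu, K., Wang, P.-A., Proutiere, A., and Abe, K. (2026). Policy testing in Markov decision processes. *AISTATS*.

Ball, K., Carlen, E., and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115.

Benjamini, I., Duminil-Copin, H., Kozma, G., and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Annals of Probability*, 43.

Eden, T., Houen, J., Narayanan, S., Rosenbaum, W., and Tětek, J. (2023). Bias reduction for sum estimation. *APPROX/RANDOM*.

Ferreira Pinto Jr., R. and Harms, N. (2025). Testing support size more efficiently than learning histograms. *STOC*.

Hsu, D., Kontorovich, A., Levin, D., Peres, Y., Szepesvári, C., and Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Annals of Applied Probability*, 29.

Levin, D. and Peres, Y. (2017). *Markov Chains and Mixing Times*, second edition. AMS.

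Mendel, M. and Naor, A. (2014). Nonlinear spectral calculus and super-expanders. *Publications Mathématiques de l'IHÉS*, 119.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sethi, A., Sagar, K. S., Agrawal, S., Basu, D., and Karthik, P. N. (2026). Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.

Simchowitz, M., Jamieson, K., and Recht, B. (2017). The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *Journal of Applied Physics*, 25.

Wang, P.-A. and Ariu, K. (2026). Adaptive joint testing of policies in discounted Markov decision processes. *NeurIPS*.

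Wang, Q. (2026). Optimal support size testing. arXiv:2610.18723.

Wolfer, G. and Kontorovich, A. (2019). Estimating the mixing time of ergodic Markov chains. *COLT*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

## Appendix roadmap

Appendix A proves Theorem 1 and Proposition 1. Appendix B proves Theorem 3 and shows that calibration succeeds on the benchmark class. Appendix C analyzes the statistic. Appendix D proves Theorem 2.

## A The lower bound

### A.1 Two priors on visit rates

**Lemma 1 (Indistinguishable Poisson mixtures).** *Fix $c>0$ and $\epsilon\in(0,1/10)$. There is $C_1$ with the following property. For large $\Lambda$ and $\lambda_0=c^2/\Lambda$, there are laws $\mu_+$ on $[1,\infty)$ and $\mu_-$ on $\{0\}\cup[1,\infty)$ such that:*

1. *$\mu_+$ has mean at most $C_1$, and $\mu_-([1,C_1])\ge1/C_1$.*
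2. *$\mu_-([1,\infty))\le\tanh^2c+o(1)$ as $\Lambda\to\infty$.*
3. *The laws $M_\pm$ of $\mathrm{Poi}(\lambda_0x)$, with $x\sim\mu_\pm$, satisfy $\chi^2(M_+\|M_-)\le C_1e^{-(1-4\epsilon)\Lambda}$.*

*Proof.* Implied constants depend only on $(c,\epsilon)$.

*Construction.* Let $\xi$ be the sum of two independent uniform variables on $[-\epsilon/2,\epsilon/2]$. For $m\in\mathbb Z$, put

$$\varphi_m=\mathbb E\cos(\pi m\xi),\qquad x_m=1+\Big(\frac{\pi m}{2c}\Big)^2,\qquad\lambda_m=\lambda_0x_m,\qquad w_m=\frac{\varphi_me^{-2\epsilon\lambda_m}}{x_m}.$$

The $\varphi_m$ are squared sinc values, so they lie in $[0,1]$ and are summable. Let $W_{\rm e}$ and $W_{\rm o}$ be the sums of $w_m$ over even and odd $m$. The Fourier series of $\cosh(2cy)$ gives

$$\sum_m\frac{(-1)^m\cos(\pi my)}{x_m}=\frac{2c\cosh(2cy)}{\sinh2c}\qquad(|y|\le1).$$

Apply this with $y=\xi$ and with $y=1$. By dominated convergence, as $\Lambda\to\infty$,

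$$\lim(W_{\rm e}-W_{\rm o})\ge\frac{2c}{\sinh2c},\qquad\lim(W_{\rm e}+W_{\rm o})\le\frac{2c\cosh2c}{\sinh2c}.$$

Hence $\lim W_{\rm o}/W_{\rm e}\le(\cosh2c-1)/(\cosh2c+1)=\tanh^2c$.

Let $\mu'_+$ assign mass $w_m/W_{\rm e}$ to $x_m$ for each even $m$. Let $\mu'_-$ do the same for odd $m$, with the remaining mass at $0$. Let $\mu_0$ be the law of $1+E/(\epsilon\lambda_0)$, where $E$ is standard exponential. Set

$$\mu_\pm=(1-1/\Lambda)\mu'_\pm+\mu_0/\Lambda.$$

Claim 2 follows. For claim 1, note that $\sum_mw_mx_m\le\sum_m\varphi_m$ and that $\mu_0$ has mean $O(\Lambda)$. Also, $W_{\rm e}$ and $w_1$ have positive finite limits.

*Divergence.* Put $d_i=\sum_m(-1)^mw_me^{-\lambda_m}\lambda_m^i/i!$. For $|y|=1+\epsilon$ and $z=1+2\epsilon-y$, Poisson summation gives

$$\sum_{i\ge1}i\,d_iy^{i-1}=\lambda_0\sum_m(-1)^m\varphi_me^{-\lambda_mz}=\lambda_0e^{-\lambda_0z}\sqrt{\frac{4\Lambda}{\pi z}}\ \mathbb E\sum_{m\text{ odd}}e^{-\Lambda(m-\xi)^2/z}.$$

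The point $z$ lies on the circle with diameter $[\epsilon,2+3\epsilon]$. Thus $\operatorname{Re}z\ge\epsilon$ and $\operatorname{Re}(1/z)\ge1/(2+3\epsilon)$. Moreover $|m-\xi|\ge1-\epsilon$ for odd $m$, and $(1-\epsilon)^2/(2+3\epsilon)\ge(1-4\epsilon)/2$. Cauchy's estimate therefore gives

$$|d_i|=O\big(\Lambda^{-1/2}e^{-(1-4\epsilon)\Lambda/2}(1+\epsilon)^{-i}\big)\qquad(i\ge1).$$

For $i\ge1$, we have $M_+(i)-M_-(i)=(1-1/\Lambda)d_i/W_{\rm e}$. These differences sum to zero over $i\ge0$, so the same bound holds for the difference at $i=0$. The component $\mu_0$ ensures

$$M_-(i)\ge\Lambda^{-1}e^{-\lambda_0}\epsilon(1+\epsilon)^{-i-1}.$$

Summing $(M_+(i)-M_-(i))^2/M_-(i)$ proves claim 3. □

### A.2 Proof of Theorem 1

Fix $0<c<c_\Delta$. Since $(1+\Delta)\tanh^2c<1$, there is $\psi<1$ such that, for all small $\epsilon>0$,

$$\psi-2\epsilon>(1+\Delta)/2,\qquad\psi\tanh^2c+3\epsilon<1/2. \tag{4}$$

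Fix such an $\epsilon$. In this proof, set $\Lambda=\log(n/\ell)/(1-5\epsilon)$, $\Theta'=(1-\epsilon)\Theta$, and $\epsilon_1=\epsilon(1-\gamma)$.

*The kernels.* Choose states $\oplus$ and $\ominus$ with rewards $1$ and $-1$, and a third state $o$. Split the other states into $\mathcal S_1$, of size $\lfloor\psi n\rfloor$, and $\mathcal S_2$. Under the prior $\mathbf P_\pm$, the states in $\mathcal S_1$ have independent weights $x_s\sim\mu_\pm$. The states in $\mathcal S_2$ have weight $1$. Call $s$ *good* if $s\in\mathcal S_1$ and $x_s>0$. Put $X=\sum_sx_s$. Under every action:

- From $o$, move to $s\in\mathcal S_1\cup\mathcal S_2$ with probability $x_s/(\Theta'+X)$, and otherwise stay.
- From $s\in\mathcal S_1\cup\mathcal S_2$, move to $\oplus$ if $s$ is good and to $\ominus$ if not.
- From $\oplus$ or $\ominus$, move to $o$ with probability $\epsilon_1$, and otherwise stay.

*Values.* All policies have the same value, and $h_j^\pm=1/2$. A rollout from $\mathcal S_1\cup\mathcal S_2$ leaves $\{\oplus,\ominus\}$ with probability at most $\epsilon_1\mathbb E[H]=\epsilon$. Hence $\bar g_j^+$ is within $\epsilon+3/n$ of the fraction of good states.

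By (4), every kernel drawn from $\mathbf P_+$ has positive value and margin at least $\Delta$, and it is admissible. Under $\mathbf P_-$, Lemma 1 and Hoeffding's inequality show that the value is negative except with probability $e^{-2\epsilon^2n}\le\delta$.

*Mixing and hitting.* From any state, the chain is at $o$ after three steps with probability at least $\epsilon_1/4$. Thus $t_{\rm mix}=O(1/\epsilon_1)$.

An excursion from $o$ has mean length $(\Theta'+X(2+1/\epsilon_1))/(\Theta'+X)$. It visits $s$ with probability $x_s/(\Theta'+X)$. Under $\mathbf P_+$, Wald's identity therefore gives

$$t_{\rm hit}\le\Theta'+(X+1)(2+1/\epsilon_1).$$

Since $X$ has mean $O(n)$, Markov's inequality gives $\mathbf P_+(p\notin\mathcal C(\Theta,C,\Delta))\le\epsilon$ when $C$ is large enough.

*Change of measure.* Let $t=\lfloor(1-\epsilon)\lambda_0\Theta'\rfloor$. Let $\mathcal E$ be the event that $\tau\le t$ and the first reported sign is $+$. Its probability is continuous in the kernel. A kernel with negative value is a limit of full-support kernels with negative value, so it gives $\mathcal E$ probability at most $\delta$. Thus $\mathbf P_-(\mathcal E)\le2\delta$.

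Generate the successive transitions out of $o$ by merging independent Poisson processes, of rate $x_s$ for destination $s$ and rate $\Theta'$ for destination $o$. Let $\mathcal F$ be the event that the last process has at least $t$ points in $[0,\lambda_0]$. It has probability $1-o(1)$.

The event $\mathcal E\cap\mathcal F$ is determined by the initial state, whether that state is good, the counts in $[0,\lambda_0]$, and randomness with the same conditional law under both priors. Indeed, any other state of $\mathcal S_1$ that is visited must be good.

Given the initial state, the likelihood ratio of these data factorizes over $\mathcal S_1$. Each state other than the initial one contributes the factor $1+\chi^2$ to its second moment under $\mathbf P_-$, where $\chi^2=\chi^2(M_+\|M_-)$. An initial state in $\mathcal S_1$ contributes $O(1)$. This is because, under $\mathbf P_-$, it is good and has count zero with probability at least $e^{-C_1\lambda_0}/C_1$.

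Lemma 1 gives $n\chi^2\le C_1\ell e^{-\epsilon\Lambda}=o(\ell)$. By Cauchy–Schwarz,

$$\mathbf P_+(\mathcal E\cap\mathcal F)^2\le O(1)\,e^{o(\ell)}\cdot2\delta\longrightarrow0.$$

Correctness under $\mathbf P_+$ now gives $\mathbf P_+(\tau\le t)\le\delta+o(1)$. Hence some $p\in\mathcal C(\Theta,C,\Delta)$ satisfies

$$\mathbb E_p[\tau]\ge(1-\epsilon-o(1))\,t=\big((1-\epsilon)^3(1-5\epsilon)-o(1)\big)\frac{c^2\Theta}{\log(n/\ell)}.$$

Take $c$ close to $c_\Delta$, and then $\epsilon$ small. □

### A.3 Proof of Proposition 1

The occupancy $\omega_{sa}=\alpha_s\pi^{(1)}(a\mid s)$ is stationary. With $\kappa=(\Theta+1)/n$, we have $\rho\le\kappa\alpha$. Each transition preserves this inequality, so the normalized discounted occupancy $d$ satisfies $d\le\kappa\omega$. For a sign-reversing kernel $q$, the simulation identity, Pinsker's inequality, and Jensen's inequality give

$$\frac{\gamma\Delta}{1-\gamma}\le|V_{p,1}-V_{q,1}|\le\frac{\gamma}{(1-\gamma)^2}\sum_{s,a}d_{sa}\|p_{sa}-q_{sa}\|_1\le\frac{\gamma}{(1-\gamma)^2}\Big(2\kappa\sum_{s,a}\omega_{sa}\mathrm{KL}(p_{sa}\|q_{sa})\Big)^{1/2}.$$

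Rearranging proves the claim. □

## B The restart certificate

### B.1 An energy bound along the trajectory

Work in the setting of Theorem 3. Let $\|\cdot\|$ be the $(1+1/B)$-norm on $\mathbb R^n$, so that $\|z\|\le\|z\|_1\le e\|z\|$. The function $\frac12\|\cdot\|^2$ is $(1/B)$-strongly convex with respect to this norm (Ball et al., 1994). Consequently, every bounded random vector $X$ satisfies

$$\mathbb E\|X\|^2\ge\|\mathbb EX\|^2+B^{-1}\mathbb E\|X-\mathbb EX\|^2. \tag{5}$$

Write $f_i(s)=G^i(s,\cdot)\in\mathbb R^n$.

**Lemma 2 (Pathwise energy bound).** *Fix $i\ge0$ and a state $y$. With probability at least $1-e^{-v}$,*

$$\sum_{t<t_0}\|f_{i+1}(S_{t+1})-f_{i+1}(S_t)\|^2\le4B\varepsilon\sum_{t<t_0}\|f_i(S_t)-f_i(y)\|^2+416B^2v.$$

*Proof.* Put $\phi=f_i-f_i(y)$, $f=f_{i+1}-f_i(y)$, and $\Psi=\|f\|^2\le4$. Let $d_t=\|f(S_{t+1})-f(S_t)\|\le2$, and write $\mathbb E_t$ for expectation given $S_0,\dots,S_t$.

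The resolvent identity gives $f=\varepsilon\phi+(1-\varepsilon)Pf$. Apply (5) to the vector that equals $\phi(S_t)$ with probability $\varepsilon$ and $f(S_{t+1})$ otherwise. Its conditional mean is $f(S_t)$. Since $\varepsilon\le1/2$ and $\Psi\ge0$,

$$\frac{\mathbb E_td_t^2}{2B}\le\varepsilon\|\phi(S_t)\|^2+\mathbb E_t\Psi(S_{t+1})-\Psi(S_t).$$

Define $Z_t=d_t^2/(4B)-\Psi(S_{t+1})+\Psi(S_t)$. The increment of $\Psi$ is at most $4d_t$ in absolute value, so

$$\mathbb E_tZ_t\le\varepsilon\|\phi(S_t)\|^2-\frac{\mathbb E_td_t^2}{4B},\qquad|Z_t|\le5d_t\le10.$$

Take $\theta=1/(100B)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E_te^{\theta Z_t}\le\exp\big(\theta\mathbb E_tZ_t+25\theta^2\mathbb E_td_t^2\big)\le\exp\big(\theta\varepsilon\|\phi(S_t)\|^2\big).$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-v}$,

$$\sum_{t<t_0}Z_t\le\varepsilon\sum_{t<t_0}\|\phi(S_t)\|^2+100Bv.$$

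The increments of $\Psi$ telescope to at most $4$. Multiplying by $4B$ finishes the proof. □

### B.2 Proof of Theorem 3

Work on the event that Lemma 2 holds for all $i<k$ and all $y$, and suppose the trace is $u$-mixed. Let $(X_t)$ be the stationary lazy walk on the trace. For every $f:\mathcal T\to\mathbb R^n$,

$$\frac12\sum_{s,y}\hat\alpha(s)\hat\alpha(y)\|f(s)-f(y)\|^2\le\mathbb E\|f(X_u)-f(X_0)\|^2\le\frac{u^2}{2t_0}\sum_{t<t_0}\|f(S_{t+1})-f(S_t)\|^2.$$

The first inequality is the $u$-mixed condition. The second follows from the triangle inequality, Cauchy–Schwarz, and stationarity.

Each state occurs at most $\deg(s)=2t_0\hat\alpha(s)$ times in the trajectory. Taking $f=f_i$ and the best $y$ gives

$$A_i:=\min_y\sum_{t=0}^{t_0}\|f_i(S_t)-f_i(y)\|^2\le2u^2\sum_{t<t_0}\|f_i(S_{t+1})-f_i(S_t)\|^2.$$

Combine this bound for $A_{i+1}$ with Lemma 2 at the minimizer of $A_i$:

$$A_{i+1}\le8Bu^2\varepsilon A_i+832B^2u^2v=\tfrac12A_i+832B^2u^2v.$$

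Since $A_0\le4(t_0+1)\le4\cdot2^k$, we obtain $A_k\le4+1664B^2u^2v$. Finally, $\mathrm{TV}^2\le(e^2/4)\|\cdot\|^2$, which gives (3). □

### B.3 Calibration succeeds on the benchmark class

From now on, assume the conditions of Theorem 2. Call a quantity *negligible* if it is $n^{-\omega(1)}$, uniformly over the benchmark class.

**Lemma 3 (Acceptance).** *If $p\in\mathcal C(\Theta,B,\Delta)$ and $\Theta\le nB$, calibration is rejected with negligible probability.*

*Proof.* After $B^3$ steps, the anchor chain is within total variation distance $2^{-B^2}$ of $\alpha$. Up to a negligible coupling error, we may therefore treat the states at times $B^3,2B^3,\dots,t_0$ as independent *samples* from $\alpha$. Divide the trajectory into $M=\lfloor n/B^{14}\rfloor$ windows of $w=B^{12}$ edges. Assign to each window the $B^9$ samples after its first time.

*Distinct states.* We have $\alpha_s\ge1/(2nB)$, and there are fewer than $n/2$ samples. Within any fixed set of $N$ samples, each is thus new with conditional probability at least $1/(4B)$. By Chernoff's bound,

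$$\mathbb P\big(\text{fewer than }N/(8B)\text{ distinct states}\big)\le e^{-N/(32B)}. \tag{6}$$

Taking $N=MB^9$ gives $|\mathcal T|\ge2N_{\max}$, except with negligible probability.

*No small separators.* Fix a partition of the windows into sets $I,Z,O$ with $|I|=i\ge1$, $|Z|\le i$, and $|O|\ge M/4$. By (6), the samples in $I$ occupy a set of $\alpha$-mass at least $iB^7/(16n)$, except with probability $e^{-iB^8/32}$. All samples in $O$ miss that set with probability at most

$$\exp\Big(-\frac{MB^9}4\cdot\frac{iB^7}{16n}\Big)\le e^{-iB^2/128}.$$

There are at most $n^{2i}$ such partitions, and $B\ge\log n$. Hence, except with negligible probability, $I$ and $O$ share a state in every such partition.

*Expansion.* Take any nontrivial cut of $\mathcal T$. Let $Z$ be the set of windows that cross it. Let $I$ and $O$ be the sets of windows lying wholly on its two sides, with $|I|\le|O|$. These two sets share no state.

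If $|I|>2|Z|$, then $|O|\ge M/4$, contradicting the previous paragraph. So the side containing $I$ has total degree at most $2w(|I|+|Z|)\le6w|Z|$. At least $|Z|$ edges cross the cut. The bottleneck ratio of $W$ is therefore at least $1/(12w)$.

Cheeger's inequality gives a spectral gap of at least $1/(288w^2)$. The standard bound for lazy reversible chains (Levin and Peres, 2017, Chapters 12–13) then gives, for large $n$,

$$\Big|\frac{W^u(s,y)}{\hat\alpha(y)}-1\Big|\le\frac{e^{-u/(288w^2)}}{\min\hat\alpha}\le2t_0e^{-B^2/288}\le\frac12.\qquad\square$$

## C Analysis of the statistic

**Lemma 4 (Coefficient bound).** *For $\Lambda\ge1$, $c>0$, and $i\ge0$, we have $|1-\beta_{c,i}|\le14\sqrt\Lambda\,e^{\Lambda/2}$.*

*Proof.* Since $\beta_{c,0}=1$, take $i\ge1$. Let $\lambda$ have modulus $i$ and argument $\phi\in[-\pi,\pi]$. Put $y=\sqrt i\,|\sin(\phi/2)|\ge\sqrt i\,|\phi|/\pi$.

The identity $|\operatorname{Im}\sqrt z|^2=(|z|-\operatorname{Re}z)/2$ gives $|\operatorname{Im}\sqrt{\Lambda\lambda-c^2}|\le\sqrt\Lambda\,y+c$. Also $|\cos z|\le e^{|\operatorname{Im}z|}$ and $e^{2c}\le4\cosh^2c$. Therefore

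$$|e^\lambda R_c(\lambda)|\le4e^{i-2y^2+2\sqrt\Lambda y}=4e^{i+\Lambda/2}e^{-2(y-\sqrt\Lambda/2)^2}.$$

The average of the last exponential over $\phi$ is at most

$$i^{-1/2}\int_0^\infty e^{-2(z-\sqrt\Lambda/2)_+^2}\,dz=i^{-1/2}\big(\sqrt\Lambda/2+\sqrt{\pi/8}\big).$$

Cauchy's formula and $i!\le e\sqrt i\,(i/e)^i$ now give $|\beta_{c,i}|\le13\sqrt\Lambda\,e^{\Lambda/2}$. □

Set $v=\ell+7\log n$, so that $v\le n$ and $v\le8B\ell$ for large $n$. Condition on an accepted calibration for which (3) holds, and put $\nu=G^k(y,\cdot)$. Let $z_s$ be the probability that the anchor chain started from $\nu$ visits $s$ at one of the times $0,\dots,b-1$. Define

$$\zeta_s=\Big(1-\frac1B+\frac1{Bb}\Big)z_s,\qquad m_j^\sigma(K,c)=\frac1n\sum_sg_j^\sigma(s)\big(1-R_c(K\zeta_s)\big).$$

**Lemma 5 (Uniform deviation).** *For large $n$ and every admissible kernel, with conditional probability at least $1-9nB^3e^{-v}$, every statistic computed at any checkpoint $K$ satisfies*

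$$|\hat g_j^\sigma(c)-m_j^\sigma(K,c)|\le B^{-2}.$$

*Proof.* For the analysis, generate all $N_{\max}$ episodes, independently of the Poisson draws.

*Sensitivity.* An episode captures at most $b$ states, and $1/\vartheta\le B^{57}$. By Lemma 4 and $\Lambda\le B$, adding an episode changes a statistic by at most

$$D:=28B^{113}e^{\Lambda/2}/n.$$

Replacing an episode changes it by at most $2D$.

*Coupling.* An *ideal episode* is stage 3 started from $\nu$. If the $i$-th real episode uses the ticket at $X_i$, its third stage starts from the law $G^k(X_i,\cdot)$. Given the past, couple this law maximally with $\nu$. Use the same third stage when the two starting states agree, and independent third stages otherwise. This produces i.i.d. ideal episodes, which we extend to an infinite sequence.

Let $I_i$ indicate a disagreement. Its conditional mean is $e_i=\mathrm{TV}(G^k(X_i,\cdot),\nu)$. The states $X_i$ are distinct, so (3) and Cauchy–Schwarz give $\sum_ie_i\le64B^{27}\sqrt{nv}$. Since $\mathbb E\exp\sum_i(I_i-2e_i)\le1$, with probability at least $1-e^{-v}$,

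$$\sum_iI_i\le128B^{27}\sqrt{nv}+v\le129B^{27}\sqrt{nv}. \tag{7}$$

*The ideal mean.* An ideal survey captures $s$ with probability $z_s$. A probe captures $s$ exactly when its uniformly chosen time is the first visit to $s$, which has probability $z_s/b$. So an ideal episode captures $s$ with probability $\zeta_s$.

Given a capture, the episode is a probe of policy $j$ with probability $\vartheta$, and hence the mark has mean $g_j^\sigma(s)$. At checkpoint $K$, the number $N$ of episodes is $\mathrm{Poi}(K)$. By Poisson thinning, $N_s\sim\mathrm{Poi}(K\zeta_s)$, and the marks of $s$ are i.i.d. given $N_s$. The ideal statistic $F$ therefore has mean $m_j^\sigma(K,c)$.

*Ideal fluctuations.* We have $K,v\le n$. Except with probability $2e^{-v}$, $|N-K|\le3\sqrt{nv}$, and then $N\le4n$. McDiarmid's inequality gives $|F-\mathbb E[F\mid N]|\le D\sqrt{2Nv}$, except with probability $2e^{-v}$. The sensitivity bound gives $|\mathbb E[F\mid N]-\mathbb EF|\le D(|N-K|+\sqrt K)$. Together these yield $|F-\mathbb EF|\le7D\sqrt{nv}$.

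Take a union bound over the at most $2nB^3$ statistics and the event (7). Every real statistic then differs from its ideal mean by at most

$$265B^{27}D\sqrt{nv}=O\big(B^{141}e^{\Lambda/2}\sqrt{\ell/n}\big)=O(B^{-9}).$$

The implied constant is absolute, which proves the lemma. □

## D Proof of Theorem 2

### D.1 Termination and correctness

Fix any admissible kernel. By irreducibility, every episode and every fallback round ends almost surely. The fallback observes i.i.d. rollouts with means $\bar g_j^+\ne h_j^+$, so it terminates. By Hoeffding's inequality, its error probability is at most $\sum_i\delta/(4i^2)<\delta/2$.

Theorem 3 and Lemma 5 fail with total probability at most $11nB^3e^{-v}\le\delta n^{-5}$. Outside this event, a sign $\sigma$ returned in step 2 satisfies

$$h_j^\sigma<\hat g_j^\sigma(c)-B^{-2}\le m_j^\sigma(K,c)\le\bar g_j^\sigma,$$

because $g_j^\sigma\ge0$ and $R_c\ge0$. By (1), the sign is correct. Hence PT-TRACE is $\delta$-PC.

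### D.2 The stopping checkpoint

Now let $p\in\mathcal C(\Theta,B,\Delta)$ with $\Theta\le nB$. All estimates below are uniform over this class.

We first bound the capture rates. On an infinite anchor trajectory, select a visit to $s$, wait $b$ steps, select the next visit, and repeat. The gaps are at least $b$ and have mean at most $b+\Theta$. Each selected visit lies in $b$ intervals of $b$ consecutive times, and no such interval contains two selected visits. By the ergodic theorem, a stationary interval of $b$ times contains $s$ with probability at least $b/(b+\Theta)$.

The delay in stage 2 is shorter than $B^3$ with probability at most $(\varepsilon B^3)^k$, which is negligible. Thus $\mathrm{TV}(\nu,\alpha)$ is negligible. It follows that $\min_s\zeta_s\ge\zeta$ for a deterministic $\zeta=(1-o(1))b/\Theta$.

Fix $c'>c_\Delta$, and let $c$ be the first grid point above $c'$. Put

$$K^\star=\lceil c^2/(\Lambda\zeta)\rceil.$$

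For large $n$, $K^\star\le n/B^{50}$. The probability that $\mathrm{Poi}(K^\star)$ exceeds $N_{\max}$ is therefore negligible. For the true sign $\sigma$ of policy $j$, (1) and (2) give

$$m_j^\sigma(K^\star,c)\ge(1+\Delta)\tanh^2(c')\,h_j^\sigma>h_j^\sigma+2B^{-2}$$

for large $n$, since $h_j^\sigma\ge1/B$. By Theorem 3 and Lemmas 3 and 5, the algorithm returns in step 2 by checkpoint $K^\star$, except with probability $O(n^{-5})$.

### D.3 The expectation bound

After an accepted calibration, at least $N_{\max}$ tickets always remain. Their states have $\alpha$-mass at least $1/(3B^8)$. Inspecting the chain every $B^3$ steps shows that stage 1 has conditional mean length at most $4B^{11}$. Stage 2 has mean length at most $k/\varepsilon=32B^{54}$, and stage 3 at most $b+B$. Each episode thus has conditional mean length at most $(1+o(1))b$.

In the fallback, every gap $|\bar g_j^+-h_j^+|$ is at least $\Delta/B$. Hoeffding's inequality bounds the expected number of rounds by $O(B^2(\ell+\log B))\le n$. Each round has conditional mean length at most $J(\Theta+B)$. So, if the algorithm has not returned by checkpoint $K^\star$ or enters the fallback earlier, its conditional expected remaining time is at most $n^3$.

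Combining these estimates,

$$\mathbb E_p[\tau]\le t_0+(1+o(1))\,bK^\star+O(n^{-5})\,n^3=(1+o(1))\frac{c'^2\,\Theta}{\Lambda}.$$

Here we used $t_0+b\le n/B^2+B^{55}=o(\Theta/\log n)$. Finally, $\Lambda=(1-o(1))\log(n/\ell)$, and $c'>c_\Delta$ was arbitrary. □
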